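# Results on Conditional Two-Stage Codes for Memoryless Sources: Conditioning Asymptotically Saves One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage code names a parameter estimate with a fixed-length index and then encodes the data using that estimate. A conditional two-stage code renormalizes the second stage over the sequences that lead to the named estimate. We ask how much this saves in average minimax redundancy over all memoryless sources on $d+1$ letters, ignoring integer constraints. For every $d$, conditional codes stay a positive constant above the minimax redundancy as the length $n$ grows. If $n\to\infty$ first and then $d\to\infty$, their penalty is $\frac12\ln(\pi d)-\gamma-\ln2+o(1)$ nats, where $\gamma$ is Euler's constant, and the penalty of plain two-stage codes is larger by one bit. In the same limit, we find the best redundancy under Jeffreys' prior, up to $o(1)$, for first-stage budgets from $O(d)$ below to $o(d)$ above the minimax redundancy. For budgets that exceed the minimax redundancy by a constant multiple of $d$, we find the loss within a factor $\pi^2/6$.

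## I. Introduction

A simple way to compress data from an unknown source is to describe a fitted model and then describe the data with it. This wastes code space, because the second description reserves codewords for sequences that would have selected another model. Removing those codewords gives the conditional two-stage code [2], [4].

Let $\mu_\theta$ be a memoryless source on $d+1$ letters. The parameter $\theta$ lists the first $d$ letter probabilities and ranges over the closed simplex $\Theta\subset\mathbb R^d$. Lengths are real numbers measured in nats, so one bit is $\ln 2$. The average redundancy of a length function $l$ and the average minimax redundancy are
$$R_n(l,\theta)=\mathbf E_\theta\big[l(X^n)+\ln\mu_\theta(X^n)\big],\qquad \bar R_n=\inf_l\max_{\theta\in\Theta}R_n(l,\theta),$$
where $l$ satisfies Kraft's inequality. Let $\bar R_n^{2p}$ and $\bar R_n^{c2p}$ be the same infimum over plain and over conditional two-stage codes.

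Beirami and Fekri [1] compare these two classes. They take $\bar R_n^{c2p}=\bar R_n$, and they state without proof that $\bar R_n^{2p}=\bar R_n+g(d)+O(1/n)$, where
$$g(d)=\ln\Gamma\Big(\frac d2+1\Big)-\frac d2\ln\frac d{2e}=\frac12\ln(\pi d)+o(1).$$
Conditioning would then save an amount that is unbounded in $d$. Their regularity conditions exclude the boundary of the simplex, but their memoryless examples use the whole simplex.

Plain two-part codes are tied to vector quantization [3], [6]. Zador's ball bound and random-coding bound [8] correspond to the penalties $g(d)-1$ and $g(d)-\gamma$ for large $d$, and these values are familiar in the minimum message length literature [7]. The conditional code poses a different geometric problem. Its loss depends on the fluctuation of the squared error inside each quantization cell, so a bound on the mean squared error does not determine it. We know of no earlier lower bound on this loss.

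In this paper, we bound the loss of conditional codes in terms of the number of estimate points. We deduce that, on the whole simplex, they are not asymptotically minimax for any $d$, and that their gain over plain codes tends to one bit as $n\to\infty$ and then $d\to\infty$. Section II states the problem, Section III gives the results, Section IV discusses them, and Section V contains the proofs.

## II. Background Review and Problem Statement

Let $I(\theta)$ be the Fisher information matrix, let $\Omega=\int_\Theta|I(\theta)|^{1/2}d\theta$, and let $w=|I|^{1/2}/\Omega$ be Jeffreys' prior.

**Fact 1** (Xie and Barron [5]). *For fixed $d$,*
$$\bar R_n=\frac d2\ln\frac n{2\pi e}+\ln\Omega+o(1).$$
*If $\theta\sim w$, then $I(\theta;X^n)=\bar R_n+o(1)$.*

The expansion displayed in [1] has $2\pi$ in place of $2\pi e$, which gives the minimax regret instead.

Let $\tau$ be the type of $X^n$. Write $P_\phi$ for its law under $\mu_\phi$, and $P_w$ for its law under the Jeffreys mixture. The following estimates are standard.

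**Fact 2.** *Uniformly for $\tau$ in a compact subset of the interior of $\Theta$, and for all interior $\phi$,*
$$P_\phi(\tau)\sim(2\pi n)^{-d/2}|I(\tau)|^{1/2}e^{-nD(\tau\|\phi)},\qquad P_w(\tau)\sim n^{-d}w(\tau).$$
*Also, $\mathbf E_\theta\, nD(\tau\|\theta)$ lies in $[0,d]$ and tends to $d/2$ uniformly on such subsets.*

A two-stage code is specified by a finite set $\Phi\subset\Theta$. Its first stage has length $m=\ln|\Phi|$. Let $\hat\phi=\hat\phi(x^n)$ maximize $\mu_\phi(x^n)$ over $\Phi$, with ties broken by a fixed order. Let $A(\phi)$ be the $\mu_\phi$-probability that $\hat\phi=\phi$. The plain and conditional lengths are
$$l^{2p}(x^n)=m+\ln\frac1{\mu_{\hat\phi}(x^n)},\qquad l^{c2p}(x^n)=m+\ln\frac{A(\hat\phi)}{\mu_{\hat\phi}(x^n)}.$$
Both are infinite if $\mu_{\hat\phi}(x^n)=0$. With $f_n(\tau)=\min_{\phi\in\Phi}nD(\tau\|\phi)$, we have
$$\begin{aligned}R_n(l^{2p},\theta)&=m+\mathbf E_\theta f_n(\tau)-\mathbf E_\theta\, nD(\tau\|\theta),\\ R_n(l^{c2p},\theta)&=R_n(l^{2p},\theta)+\mathbf E_\theta\ln A(\hat\phi).\end{aligned}\tag{1}$$

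Our goal is to find $\bar R_n^{2p}-\bar R_n^{c2p}$. To do so, we study the least average loss under a first-stage budget:
$$\Psi_n(b)=\inf_{\Phi:\ m\le\bar R_n+b}\ \int R_n(l^{c2p},\theta)\,w(\theta)\,d\theta-\bar R_n .$$

## III. Main Results on the Redundancy

Define
$$s_b=\frac d2\,e^{2(g(d)-b)/d},\qquad J_d(b)=b-\frac d2+\frac d{d+2}s_b+\ln\mathbf P[\chi^2_d\le2s_b].\tag{2}$$
Section V-A shows that $J_d$ is positive and strictly decreasing. Let $\delta_d>0$ be the solution of $J_d(\delta)=\delta$. We write $x_{n,d}\simeq y_d$ if $\lim_{d\to\infty}\limsup_{n\to\infty}|x_{n,d}-y_d|=0$.

**Theorem 1.** *Consider all memoryless sources on $d+1$ letters, and codes with a fixed-length first stage.*

*(a) For every $d\ge1$, $\ \liminf_n(\bar R_n^{c2p}-\bar R_n)\ge\delta_d>0$.*

*(b) We have*
$$\bar R_n^{c2p}-\bar R_n\simeq g(d)-\gamma-\ln2,\qquad \bar R_n^{2p}-\bar R_n\simeq g(d)-\gamma .$$
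*In particular, $\bar R_n^{2p}-\bar R_n^{c2p}\simeq\ln2$.*

Next, we describe the dependence on the budget. Let $\psi(x)=-\ln(1-x)-x$, and let $Q$ be the standard Gaussian tail function.

**Theorem 2.** *(a) For every $d\ge1$ and $b\in\mathbb R$, $\ \liminf_n\Psi_n(b)\ge J_d(b)$.*

*Now let $b$ depend on $d$, with $e^{-2b/d}\to\beta\in(0,\infty)$.*

*(b) If $\beta\ge1$, then $\Psi_n(b)\simeq J_d(b)+\beta(1-\gamma)$. In particular, if $b=(z+o(1))\sqrt{d/2}$ for a fixed real $z$, then*
$$\Psi_n(b)\simeq g(d)-\gamma+\frac{z^2}2+\ln Q(z).\tag{3}$$

*(c) If $\beta<1$, then, as $d\to\infty$,*
$$\psi(\beta)-o(1)\le\liminf_n\Psi_n(b)\le\limsup_n\Psi_n(b)\le\ln\Gamma(1-\beta)-\gamma\beta+o(1).$$

The lower bounds of Theorem 2 use only the bound on $|\Phi|$. They remain valid for a variable-length first stage, and hence for the normalized maximum likelihood code of the finite family $\Phi$. Theorem 1 does need the fixed length.

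## IV. Elaboration on the Results

### A. Where the One Bit Comes From

A deterministic source pays for the whole first stage. A code with minimax penalty $\Delta$ therefore has $m\le\bar R_n+\Delta$. Since good codes have $\Delta=O(\ln d)$, they cannot reach any $z>0$ in (3).

At $z=0$, a good cell has squared radius $d+o(\sqrt d)$ in the units in which the type has identity covariance. The squared deviation of the type is $d$ with fluctuations of order $\sqrt d$. A source thus selects its own estimate point about half of the time, and renormalizing saves $\ln2$.

### B. Small Alphabets

Evaluating (2) gives $J_1(0.11)>0.114$ and $J_2(0.19)>0.202$. For large $n$, conditional codes therefore lose more than $0.11$ nats on binary sources and more than $0.19$ nats on ternary sources. These are the two memoryless examples of [1]. We do not determine the exact penalty for any fixed $d$.

### C. Large First Stages

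By Theorem 2(c), the average loss stays bounded as $d\to\infty$ exactly when $\liminf b/d>0$. The two bounds in (c) equal
$$\sum_{k\ge2}\frac{\beta^k}k\qquad\text{and}\qquad\sum_{k\ge2}\zeta(k)\frac{\beta^k}k=\sum_{k\ge1}\psi(\beta/k),$$
so their ratio is at most $\pi^2/6$. For a small fixed $\epsilon$ and large $d$, the budget needed for average loss $\epsilon$ is thus $b=\frac d4\ln\frac1\epsilon+O(d)$.

We do not close the gap in (c). Lemma 1(b) shows that the upper bound can be beaten only by cells whose mean squared radius exceeds the ball bound by a constant factor.

## V. Proofs

Put $\rho_b=e^b(2\pi e)^{-d/2}$. The ball $\{|x|^2\le2s_b\}$ has volume $1/\rho_b$, and Fact 1 gives $e^{\bar R_n+b}\sim\rho_b\Omega n^{d/2}$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$, $U$ is uniform on $[0,1]$, and $C_d$ is the volume of the unit ball.

### A. Fluctuations Inside Convex Cells

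Let $L(s)=\ln\mathbf Ee^{-sU^{2/d}}$ and $j(s)=L(s)+\frac d{d+2}s$. The function $j$ is strictly convex, with $j(0)=j'(0)=0$. Polar coordinates give $J_d(b)=j(s_b)$ and
$$\kappa(s):=-L'(s)=\mathbf E\big[\chi_d^2/(2s)\,\big|\,\chi^2_d\le2s\big].$$
If $2s/d\to\beta$, then
$$\kappa(s)\to\min(1,1/\beta).\tag{4}$$
For $\beta>1$, this is the law of large numbers. The case $\beta\le1$ follows because $\kappa$ is decreasing and at most $1$.

A *$b$-system* consists of points $\lambda_1,\dots,\lambda_M\in\mathbb R^d$ and, for $i$ in a nonempty subset of the indices, full-dimensional convex polytopes $P_i\ni\lambda_i$ such that:

1. The polytopes have disjoint interiors and total volume $W\ge M/\rho_b$.
2. The facets of each $P_i$ carry distinct labels in $\{1,\dots,M\}$, and $|x-\lambda_{i'}|\le|x-\lambda_i|+1$ on the facet labeled $i'$.

Let $X$ be uniform on the union of the polytopes, and let $i_1$ be the index of its polytope. Define
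$$S=\frac{d+2}{2d}\mathbf E|X-\lambda_{i_1}|^2,\qquad \mathcal J=\frac d{d+2}S+\mathbf E\ln\mathbf E\big[e^{-|X-\lambda_{i_1}|^2/2}\,\big|\,i_1\big].$$
Thus $\mathcal J$ is the average divergence of the uniform law on $P_i$ from the law of $\lambda_i+Z$ conditioned on $P_i$.

**Lemma 1.** *(a) Every $b$-system satisfies $S\ge s_b$ and*
$$j(S)\le\mathcal J\le\tfrac d{d+2}S+L(s_b).$$

*(b) Consider $b$-systems with $d\to\infty$, $2s_b/d\to\beta\in(0,\infty)$ and $S/s_b\to1$. With $\sigma=\min(\beta,1)$,*
$$\mathcal J\ge j(S)+\sum_{k\ge2}\psi(\sigma/k)-o(1).$$

The proof dissects cells along flags of faces, a device that goes back to Rogers [9]. Pyramids over facets are used for lattice quantizers in [10], and fluctuations of a quadratic inside a simplex are used for polytope approximation in [11]. Optimality of a random configuration is proved in [12] for antipodal cap coverings with $e^{o(\sqrt d)}$ caps, by a different method. The additional ingredient here is an entropy bound showing that the faces in a flag are large.

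*Proof.* The density of $X-\lambda_{i_1}$ is at most $M/W\le\rho_b$. Its norm therefore stochastically dominates the norm of a uniform point in the centered ball of volume $1/\rho_b$. This gives $S\ge s_b$ and, with Jensen's inequality, the upper bound on $\mathcal J$.

*Step 1: flags.* Fix $k_0\le d$. Set $F_1=P_{i_1}$, $p_1=\lambda_{i_1}$ and $X_1=X$. For $k=1,\dots,k_0$, let $X_{k+1}$ be the point where the ray from $p_k$ through $X_k$ leaves $F_k$. Let $F_{k+1}$ be the almost surely unique facet of $F_k$ containing $X_{k+1}$, and let $p_{k+1}$ be its centroid. Write
$$X_k=p_k+t_k(X_{k+1}-p_k),\qquad d_k=\dim F_k=d-k+1,\qquad U_k=t_k^{d_k},\tag{5}$$
and let $\mathcal F_k=(i_1,F_1,\dots,F_k)$.

In a uniformly sampled pyramid, the radial coordinate is independent of the base point, and the base point is uniform. By induction, $X_k$ is uniform on $F_k$ given $\mathcal F_k$. Moreover, $U_1,\dots,U_{k_0}$ are independent, uniform, and independent of $(\mathcal F_{k_0+1},X_{k_0+1})$. Taking conditional means in (5) gives $\mathbf E[p_{k+1}|\mathcal F_k]=p_k$ for $2\le k\le k_0$.

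*Step 2: change of measure.* Define a new law $\mathbf E'$ by changing only the marginals of the $U_k$. Give $U_1$ the density $\exp(-Su^{2/d}-L(S))$. For $k\ge2$, give $U_k$ the density $c_ku^{c_k-1}$, where $c_k\in(0,1)$ will be chosen later. The divergences from the uniform law are
$$D_1=-S\kappa(S)-L(S),\qquad D_k=\ln c_k+\frac{1-c_k}{c_k}\quad(k\ge2).$$

The law of the flag is unchanged. Backward induction in (5) therefore gives $\mathbf E'[X_k|\mathcal F_k]=p_k$ for $k\ge2$. Let $v_k=\mathbf E|X_k-p_k|^2$ and $v_k'=\mathbf E'|X_k-p_k|^2$. Then
$$v_k=\mathbf Et_k^2\,\big(\mathbf E|p_{k+1}-p_k|^2+v_{k+1}\big),\tag{6}$$
and the same identity holds under $\mathbf E'$. Hence
$$v_k-v_k'=\Big(1-\frac{\mathbf E't_k^2}{\mathbf Et_k^2}\Big)v_k+\mathbf E't_k^2\,(v_{k+1}-v'_{k+1}),\qquad v_{k_0+1}=v'_{k_0+1}.$$
Here $\mathbf Et_k^2=d_k/(d_k+2)$ and $\mathbf E't_1^2=\kappa(S)$, while $\mathbf E't_k^2=c_kd_k/(c_kd_k+2)$ for $k\ge2$.

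The Gibbs variational inequality, applied conditionally on $i_1$, gives $\mathcal J\ge\frac12(v_1-v_1')-\sum_kD_k$. Solving the recursion yields
$$\mathcal J\ge j(S)+\sum_{k=2}^{k_0}\Big[\Big(\prod_{l<k}\mathbf E't_l^2\Big)\frac{(1-c_k)v_k}{c_kd_k+2}-D_k\Big].\tag{7}$$
Taking $k_0=1$ completes (a).

*Step 3: the faces are large.* Under the assumptions of (b), we claim that for each fixed $k\le k_0$,
$$\liminf_{d\to\infty}v_k/d\ge\beta/k.\tag{8}$$
We have $v_1=(\beta+o(1))d$, and (6) gives $v_k=O(d)$. Since $\mathbf E(1-t_l)^2=O(d^{-2})$, equation (5) gives $\mathbf E|X-X_k|^2=O(1/d)$.

For $l\ge2$, the face $F_l$ is the intersection of $F_{l-1}$ with some facet of $F_1$. Let $i_l$ be the least label of such a facet. Then $(i_1,\dots,i_k)$ determines $\mathcal F_k$. Condition 2, applied at $X_l$, gives
$$|X-\lambda_{i_l}|\le|X-\lambda_{i_1}|+1+2|X-X_l|,$$
so $\mathbf E|X-\lambda_{i_l}|^2\le(\beta+o(1))d$.

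Fix $\eta>0$, and let $Y=X+\sqrt\eta Z$ with $Z$ independent of $X$. The Gaussian maximum entropy bound gives
$$H(i_l|Y)=H(i_l)+h(Y|i_l)-h(Y)\le\ln M+\frac d2\ln\big(2\pi e(\beta+\eta)\big)-h(Y)+o(d).$$
Also $h(Y)\ge h(X)=\ln W\ge\ln M+\frac d2\ln(2\pi e\beta)-o(d)$. It follows that
$$I(Z;Y,\mathcal F_k)\le h(Y)-h(X)+\sum_{l=1}^kH(i_l|Y)\le\frac{kd}2\ln\Big(1+\frac\eta\beta\Big)+o(d).$$
On the other hand, the entropy power inequality for the independent vectors $X-p_k$ and $\sqrt\eta Z$ gives
$$I(Z;Y,\mathcal F_k)\ge I(Z;Y-p_k)\ge\frac d2\ln\Big(1+\frac{\eta d}{\mathbf E|X-p_k|^2}\Big).$$
Comparing the two bounds, and using $\mathbf E|X-X_k|^2=O(1/d)$, we get $\liminf v_k/d\ge\eta/((1+\eta/\beta)^k-1)$. Letting $\eta\to0$ proves (8).

*Step 4: conclusion.* Take $c_k=1-\sigma/k$. By (4), the product in (7) tends to $\sigma/\beta$. By (8), the $k$th summand is at least
$$\frac{(1-c_k)^2}{c_k}-D_k-o(1)=\psi(\sigma/k)-o(1).$$
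Since $k_0$ is arbitrary, (b) follows. ∎

**Lemma 2.** *If $d\to\infty$ and $2s_b/d\to\beta\in[1,\infty)$, then every sequence of $b$-systems satisfies*
$$\mathcal J\ge J_d(b)+\beta(1-\gamma)-o(1),\qquad S\ge s_b+\beta(1-\gamma)-o(1).$$

*Proof.* Pass to a subsequence on which $S/s_b\to a\in[1,\infty]$.

Suppose that $a>1$. By (4), $j'(a's_b)$ has a positive limit for $1<a'<a$. So both $S-s_b$ and $j(S)-j(s_b)$ tend to infinity, and Lemma 1(a) suffices.

Suppose that $a=1$. Since $\sum_{k\ge2}\psi(1/k)=1-\gamma$, Lemma 1(b) gives
$$\mathcal J\ge j(S)+1-\gamma-o(1).\tag{9}$$
Together with the upper bound in Lemma 1(a), this yields
$$1-\gamma-o(1)\le L(s_b)-L(S)\le\kappa(s_b)(S-s_b),$$
which proves the bound on $S$. Finally, $j(S)\ge j(s_b)+j'(s_b)(S-s_b)$, where $0\le j'(s_b)\to1-1/\beta$. Substituting in (9) proves the bound on $\mathcal J$. ∎

### B. From Codes to Convex Cells

In Lemmas 3 and 4, $d$ is fixed and $n\to\infty$. Let $K$ be a convex body in the interior of $\Theta$. Tile $\mathbb R^d$ by cubes of side $n^{-1/4}$, and keep those contained in $K$. Call a point *deep* if it lies in a kept cube, at distance at least $n^{-1/3}$ from the boundary of that cube. Deep points have mass $w(K)-o(1)$ under both $w$ and $P_w$.

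A kept cube with center $\theta_0$ has the *chart* $\tau\mapsto\sqrt nI(\theta_0)^{1/2}\tau+\text{const}$. The constants are chosen so that different cubes have disjoint images. A chart carries $w$ to $(1+o(1))/(\Omega n^{d/2})$ times Lebesgue measure. If $\tau$ and $\phi$ have images $y$ and $\lambda$ at bounded distance in one chart, then, uniformly,
$$nD(\tau\|\phi)=\tfrac12|y-\lambda|^2+o(1).\tag{10}$$

**Lemma 3.** *Suppose that, along a sequence of values of $n$,*
$$m\le\bar R_n+b+o(1),\qquad\int R_n(l^{c2p},\theta)\,w(\theta)\,d\theta\le\bar R_n+\Delta+o(1).$$
*For every $\epsilon\in(0,1)$ and all large $n$ in the sequence, there is a $(b+\epsilon)$-system with*
$$(1-\epsilon)\mathcal J\le\Delta+\epsilon,\qquad(1-\epsilon)\tfrac d{d+2}S\le\mathbf E_{P_w}f_n+\epsilon .$$

*Proof.* Choose $K$ with $w(K)>1-\epsilon/8$. Because the redundancy is finite, interior types select interior estimate points. For such a point $\phi$, let $V_\phi$ be the set of interior $\tau\in\Theta$ for which $\phi$ is the selected minimizer of $D(\tau\|\cdot)$. It contains $\phi$. It is convex, because $D(\tau\|\phi)-D(\tau\|\phi')$ is affine in $\tau$.

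Let $T_\phi$ be the set of types in $V_\phi\cap K$, and let $D_\phi=D\big(P_w(\cdot|T_\phi)\,\|\,P_\phi(\cdot|T_\phi)\big)$. The Jeffreys average of the redundancy is $I(\theta;X^n)$ plus the divergence of the mixture from $e^{-l^{c2p}}$. Fact 1 and the chain rule give
$$\sum_\phi P_w(T_\phi)D_\phi\le\Delta+o(1).\tag{11}$$
This step holds for any first-stage code.

Discard the cells with $|T_\phi|<\eta n^{d/2}$ or $D_\phi>B$. Their mass in $K$ is $O(\eta)+O(1/B)$. Choose the constants $\eta$ and $B$ so that this is less than $\epsilon/8$.

*We claim that $V_\phi\cap K$ has diameter $O(n^{-1/2})$, uniformly over the remaining cells.* Put $N=|T_\phi|$. Let $f$ be $nD(\cdot\|\phi)$ plus the constant that makes $\sum_{T_\phi}e^{-f}=N$. By Fact 2, the two laws defining $D_\phi$ are within constant factors of $1/N$ and $e^{-f}/N$. The negative part of $f$ is at most $e^{-f}$, so $D_\phi\le B$ bounds the average of the positive part. Thus $f\le C$ on half of $T_\phi$, for a constant $C$.

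Among these types, choose a set $T_0$ of size at least $2^{-d-1}N$ on which $n\tau$ is constant modulo $2$. Fix $\tau_0\in T_0$. The midpoints $(\tau+\tau_0)/2$, for $\tau\in T_0$, are distinct members of $T_\phi$. The Hessian of $f$ is at least $n$ times the identity, so $f((\tau+\tau_0)/2)\le C-n|\tau-\tau_0|^2/8$. Hence
$$\sum_{\tau\in T_0}e^{n|\tau-\tau_0|^2/8}\le e^CN.$$
Half of $T_0$ therefore lies within $O(n^{-1/2})$ of $\tau_0$. In particular, $N=O(n^{d/2})$.

A convex set of diameter $O(n^{-1/2})$ and volume $v$ contains $n^dv+O(n^{(d-1)/2})$ points of $n^{-1}\mathbb Z^d$. Since $N\ge\eta n^{d/2}$, the part of $V_\phi\cap K$ near $\tau_0$ has volume of order $n^{-d/2}$. It thus contains a ball of radius $cn^{-1/2}$. If $V_\phi\cap K$ has diameter $\ell n^{-1/2}$, convexity provides at least $c'\ell$ disjoint balls of half this radius inside it. Then $N\ge c''\ell n^{d/2}$, so $\ell=O(1)$, as claimed.

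Now retain only the remaining cells that contain a deep point. Their total mass exceeds $1-\epsilon/2$. By the claim and convexity, each lies entirely in one cube, and its closure is a polytope.

Each facet lies in a hyperplane $D(\cdot\|\phi)=D(\cdot\|\phi')$, and we label it by one such $\phi'$. Distinct facets get distinct labels. On the facet, $nD(\tau\|\phi')=O(1)$, so Pinsker's inequality puts $\phi'$ within $O(n^{-1/2})$ and in the same cube. After applying the charts, (10) gives Condition 2. Condition 1 holds for $b+\epsilon$, because
$$W\ge(1-\epsilon/2-o(1))\Omega n^{d/2},\qquad M\le(1+o(1))\rho_b\Omega n^{d/2}.$$

The image polytopes have bounded diameters and volumes bounded below, so Riemann sums over their types converge uniformly. By Fact 2 and (10), $D_\phi$ is the contribution of the corresponding polytope to $\mathcal J$, up to $o(1)$. Likewise, the mean of $f_n$ on $T_\phi$ is the mean of $\frac12|y-\lambda|^2$ on the polytope, up to $o(1)$. Both conclusions follow, the first by (11). ∎

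### C. Constructions

For a discrete periodic set $\Lambda\subset\mathbb R^d$, let $f(y)=\frac12\operatorname{dist}(y,\Lambda)^2$. For $y$ in the Voronoi cell of $\lambda\in\Lambda$, let $a(y)$ be the logarithm of the probability that $\lambda+Z$ lies in that cell. Write $\langle\cdot\rangle$ for the mean over a period, and put
$$f^*=\max_u\mathbf Ef(u+Z),\qquad a^*=\max\{\max a,\,-\ln2\}.$$

**Lemma 4.** *Let $\Lambda$ have density $\rho_b$, and let $\epsilon\in(0,1)$. For all large $n$, there is a set $\Phi$ with $m\le\bar R_n+b+\epsilon$ such that*
$$\int R_n(l^{c2p},\theta)\,w(\theta)\,d\theta\le m-\tfrac d2+\langle f+a\rangle+\epsilon,\tag{12}$$
$$\max_\theta R_n(l^{2p},\theta)\le m+\big(f^*-\tfrac d2\big)_++\epsilon,\tag{13}$$
$$\max_\theta R_n(l^{c2p},\theta)\le m+\big(f^*+a^*-\tfrac d2\big)_++\epsilon.\tag{14}$$

*Proof.* Pull $\Lambda$ back to each kept cube through its chart. This gives at most $(1+o(1))e^{\bar R_n+b}$ *regular* points.

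We add *extra* points for the types $\tau$ within $n^{-1/3}$ of a non-deep point of $\Theta$. Define $\eta$ by $4(d+1)\eta^2=\epsilon/(2n)$. For each of the $d+1$ letters, round $\sqrt{\tau_i}$ up to a positive multiple $u_i$ of $\eta$, and set $\phi_i=u_i^2/\sum_ju_j^2$. Then
$$D(\tau\|\phi)\le\sum_i\Big(\tau_i\ln\frac{\tau_i}{u_i^2}-\tau_i+u_i^2\Big)\le\sum_i\frac{(u_i^2-\tau_i)^2}{u_i^2}\le\frac\epsilon{2n}.$$
For each such $\phi$, also add a distinct interior twin within distance $1/n$. Twins count as extra points.

The square-root map carries $w$ to normalized area on an orthant of the sphere. Counting grid points near the image shows that there are $O_{d,\epsilon}(n^{d/2})(1-w(K)+o(1))$ extra points. The bound on $m$ follows once $w(K)$ is close to $1$. For large $n$, every type satisfies $f_n\le\max f+1$, a bound independent of $K$.

Suppose that $\theta$ is not deep. Chebyshev's inequality gives $\mathbf E_\theta f_n\le\epsilon/2+o(1)$, uniformly in $\theta$. By (1), both redundancies are at most $m+\epsilon$.

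Suppose that $\theta$ is deep, with image $u$. The image $y$ of $\tau$ is asymptotically distributed as $u+Z$, uniformly in $\theta$. By (10), $f_n(\tau)\le f(y)+o(1)$ with probability tending to $1$. With Fact 2, this proves (13).

The estimate $\hat\phi$ is within $O(n^{-1/2})$ of $\tau$. If it is regular, then (10) and the central limit theorem give $\ln A(\hat\phi)\le\max a+o(1)$, since extra points only shrink its cell. If it is extra, its twin confines its cell to a half-space whose boundary passes within $1/n$ of $\hat\phi$. The Berry–Esseen theorem then gives $A(\hat\phi)\le\frac12+o(1)$. On the exceptional event, we use $A\le1$. This proves (14).

Finally, suppose that $\theta$ is at distance at least $2n^{-1/3}$ from all non-deep points. No extra point is nearby, so $\ln A(\hat\phi)=a(y)+o(1)$ with probability tending to $1$. Hence
$$R_n(l^{c2p},\theta)\le m-\tfrac d2+\mathbf E(f+a)(u+Z)+o(1).$$
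These $\theta$ have mass $w(K)-o(1)$, and their images equidistribute modulo the periods of $\Lambda$. All other $\theta$ have redundancy at most $m+\max f+1$. Taking $w(K)$ close enough to $1$ proves (12). ∎

We obtain $\Lambda$ by random coding, as in [8], with the help of the following inequality.

**Fact 3** (Boucheron, Lugosi and Massart [13]). *Let $G$ be a function of independent variables, and let $G_i$ be its value after the $i$th variable is resampled. Suppose that the conditional mean of $\sum_i(G-G_i)_+^2$, given the original variables, is always at most $v$. Then $\mathbf P[G>\mathbf EG+t]\le e^{-t^2/(4v)}$ for all $t>0$.*

Let $\xi$ be exponential with mean $1$, and put
$$J_d^*(b)=s_b\mathbf E\xi^{2/d}+\ln\mathbf Ee^{-s_b\xi^{2/d}}.$$

**Lemma 5.** *(a) There are constants $\alpha_d\to1$ such that, for all $d$, $b$ and $\epsilon>0$, some periodic set of density $\rho_b$ satisfies*
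$$b-\tfrac d2+\langle f+a\rangle\le J_d^*(b)+\ln\alpha_d+\epsilon .$$

*(b) As $d\to\infty$, there are periodic sets of density $\rho_0$ with*
$$f^*\le\tfrac d2+g(d)-\gamma+o(1),\qquad a^*=-\ln2+o(1).$$

*Proof.* Place $N$ independent uniform points on a cubic torus of volume $N/\rho_b$, and lift them to $\mathbb R^d$.

(a) Let $\nu_i$ be the fraction of the torus occupied by the $i$th cell, and let $A_i$ be the value of $e^a$ there. Jensen's inequality gives
$$\langle a\rangle=\sum_i\nu_i\ln\frac{A_i}{\nu_i}+\sum_i\nu_i\ln\nu_i\le\ln\sum_iA_i+\ln\sum_i\nu_i^2 .$$
Thus $\mathbf E\langle a\rangle\le\ln\mathbf EA_1+\ln(N^2\mathbf E\nu_1^2)$.

As $N\to\infty$, a fixed set of volume $v$ is empty with probability tending to $e^{-\rho_bv}$. Dominated convergence gives
$$\mathbf E\langle f\rangle\to s_b\mathbf E\xi^{2/d},\qquad\mathbf EA_1\to\mathbf Ee^{-\rho_bC_d|Z|^d}=e^{d/2-b}\,\mathbf Ee^{-s_b\xi^{2/d}},$$
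$$N^2\mathbf E\nu_1^2\to\alpha_d:=\iint e^{-\operatorname{vol}(B(x,|x|)\cup B(y,|y|))}\,dx\,dy .$$
Some realization does at least as well as the mean, which gives the inequality.

The limit $\alpha_d\to1$ is known [14]. To check it, substitute $t=C_d|x|^d$ and $t'=C_d|y|^d$. The integrand is at most $e^{-\max(t,t')}$. For fixed $t,t'$ and random directions, the two balls intersect inside a ball of radius $(2^{-1/2}+o(1))|x|$, with probability tending to $1$. The integrand therefore tends in probability to $e^{-t-t'}$.

(b) Take $b=0$ and a side length in $[d,2d]$ for which $N$ is an integer. Define $r$ by $\rho_0C_dr^d=d^2$, so that $r^2=d+O(\ln d)$. Fix a $d^{-2}$-net of the torus with $e^{O(d\ln d)}$ points.

A given ball of radius $r$ is empty with probability at most $e^{-d^2}$. With probability tending to $1$, the covering radius is therefore at most $r+d^{-2}$. On this event,
$$\max a\le\ln\mathbf P[\chi_d^2\le d+O(\ln d)]=-\ln2+o(1),$$
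and $f\le\tilde f+o(1)$, where $\tilde f=\min(f,r^2/2)$.

The function $G(u)=\mathbf E_Z\tilde f(u+Z)$ is $r$-Lipschitz. A ball of radius $t\le r$ is empty with probability at most $e^{-\rho_0C_dt^d}$, so
$$\mathbf EG(u)\le s_0\Gamma(1+2/d)=\tfrac d2+g(d)-\gamma+o(1).$$

Moving one point to $\lambda'$ lowers $G(u)$ by at most $\frac{r^2}2\mathbf P_Z[\operatorname{dist}(u+Z,\lambda')\le r]$. Fact 3 thus applies with
$$v=\frac{r^4}4\,\rho_0\,\mathbf E\operatorname{vol}\big(B(Z,r)\cap B(Z',r)\big),$$
where $Z'$ is an independent copy of $Z$ and the balls are on the torus. Except with exponentially small probability, $r\le|Z-Z'|\le2r$. The intersection then lies in a ball of radius $\sqrt3r/2$. Hence $v\le e^{-cd}$ for some $c>0$ and all large $d$. Apply Fact 3 with $t=1/d$, and take a union bound over the net. ∎

### D. Proof of Theorem 2

Part (a) follows from Lemma 3 and Lemma 1(a), on letting $\epsilon\to0$.

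For the upper bounds, apply (12) and Lemma 5(a) with $b-\epsilon$ in place of $b$, and let $\epsilon\to0$. This gives
$$\limsup_n\Psi_n(b)\le J_d^*(b)+\ln\alpha_d.\tag{15}$$

In (b) and (c), we have $2s_b/d\to\beta$. Since $\xi$ stochastically dominates $U$,
$$J_d^*(b)-J_d(b)\le s_b\Big(\Gamma\big(1+\tfrac2d\big)-\frac d{d+2}\Big)=\beta(1-\gamma)+o(1).$$
This proves the upper bound in (b). The lower bound follows from Lemma 2 and Lemma 3 with $\epsilon=d^{-2}$. The errors caused by $\epsilon$ vanish, because $J_d(b)=O(d)$ and $J_d'(b)=O(1)$.

If $b=(z+o(1))\sqrt{d/2}$, then $s_b=\frac d2+g(d)-b+\frac{z^2}2+o(1)$. By (2) and the central limit theorem,
$$J_d(b)=g(d)-1+\frac{z^2}2+\ln Q(z)+o(1),$$
which proves (3).

For (c), let $\omega$ be $U$ or $\xi$. The quantity $s_b(\omega^{2/d}-1)$ tends to $\beta\ln\omega$ and is at least $(2s_b/d)\ln\omega$. Since $\beta<1$, dominated convergence gives
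$$s_b\mathbf E\omega^{2/d}+\ln\mathbf Ee^{-s_b\omega^{2/d}}\to\beta\,\mathbf E\ln\omega+\ln\mathbf E\omega^{-\beta}.$$
Thus $J_d(b)\to\psi(\beta)$ and $J_d^*(b)\to\ln\Gamma(1-\beta)-\gamma\beta$. Now use (a) and (15). ∎

### E. Proof of Theorem 1

Let $\Delta=\liminf_n(\bar R_n^{c2p}-\bar R_n)$ and $\Delta'=\liminf_n(\bar R_n^{2p}-\bar R_n)$. Both are nonnegative, and Lemma 4 shows that they are finite. The upper bounds in (b) follow from (13), (14) and Lemma 5(b). In particular, $\Delta$ and $\Delta'$ are $O(\ln d)$.

*Conditional codes.* A vertex of $\Theta$ has zero entropy, and the second stage has nonnegative length. The maximal redundancy of either kind of code is therefore at least $m$.

Along codes that approach $\Delta$, Lemma 3 consequently applies with $b=\Delta$. Lemma 1(a) gives $\Delta\ge J_d(\Delta)$, so $\Delta\ge\delta_d$. This proves (a). The same codes, together with (3) at $z=0$, give
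$$\Delta\ge\liminf_n\Psi_n(\Delta+1)\ge g(d)-\gamma-\ln2-o(1).$$

*Plain codes.* Take codes that approach $\Delta'$. Then $m-\bar R_n\le\Delta'+o(1)$. The difference $m-\bar R_n$ is also bounded below, by Theorem 2(a), because $l^{c2p}\le l^{2p}$ and $J_d(b)\to\infty$ as $b\to-\infty$.

Pass to a subsequence on which $m-\bar R_n\to b$. Then $b\le\Delta'$ and $J_d(b)\le\Delta'$. By (4), $J_d(-\eta d)$ grows linearly in $d$ for every fixed $\eta>0$, so $b=o(d)$.

By (1) and Fact 2, $\limsup_n\mathbf E_{P_w}f_n\le\Delta'-b+d/2$. Lemma 3 with $\epsilon=d^{-2}$ and Lemma 2 with $\beta=1$ now give
$$\Delta'\ge b-\frac d2+\frac d{d+2}s_b+1-\gamma-o(1).$$
Finally,
$$\frac d{d+2}s_b\ge\frac d2e^{2(g(d)-b-1)/d}\ge\frac d2+g(d)-b-1,$$
so $\Delta'\ge g(d)-\gamma-o(1)$. ∎
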